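# ON REWEIGHTING WITHOUT STEP-LENGTH CONTROL IN ROBUST AND GENERALIZED LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Newton's method, Huber's iteration, and iteratively reweighted least squares all attack $\sum_i\rho((Ax-b)_i)$ through least-squares problems in which each observation receives a weight $w(r_i)$ determined by its current residual. Call a continuous, positive $w$ *safe* if the iteration with unit steps converges for every full-rank $A$ of every size, every $b$, and every starting point. We ask how fast a strictly convex $C^2$ criterion function $\rho$, with minimum value $\rho(0)=0$, may grow if it is to have any safe weight function at all. We show that if $\rho(\tau)/\tau^2$ is unbounded, then every safe $w$ lies between $\frac12\rho''$ and $\frac32\rho''$ and within a bounded distance of $\rho'(\tau)/\tau$, and that such a $w$ can exist only if

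$$\rho(\tau)=O\Big(\tau^2\sqrt{\log_2|\tau|}\;4^{\sqrt{\log_2|\tau|}}\Big).$$

This order is attained. In particular, Poisson regression with offsets has no safe weight function. For undamped Newton's method, the largest possible order is $\tau^2\log|\tau|$.

AMS Subject Classifications: 62J12, 65K05, 90C25

Key Words: Reweighted least squares, Newton's method, Poisson regression, global convergence

## SIGNIFICANCE AND EXPLANATION

Regression programs often fit a model by solving one weighted least-squares problem after another. For robust and logistic regression, the weights can be chosen so that this process converges without a line search or trust region. One might hope to arrange the same for other convex models by making the weights large enough, since large weights give short steps.

We show that this hope fails once the criterion function grows faster than a quadratic. A rule that looks only at each observation's current residual, and that is to work on all data sets, is then almost completely determined. Such rules exist for some criteria that grow a little faster than a quadratic, and we find the exact order of growth beyond which there are none.

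## 1. Introduction

Consider the problem of minimizing

$$\varphi(x)=\sum_{i=1}^n\rho(r_i(x)),\qquad r(x)=Ax-b, \tag{1.1}$$

where $A\in\mathbb R^{n\times p}$ has rank $p$. Throughout, a *criterion function* is a strictly convex $\rho\in C^2(\mathbb R)$ with $\rho(0)=\rho'(0)=0$, so $\varphi$ has a unique minimizer $x^*$. We write $\psi=\rho'$, apply scalar functions to vectors componentwise, and let $\mathcal D(\cdot)$ denote the diagonal matrix with a given diagonal.

A *weight function* is any continuous $w:\mathbb R\to(0,\infty)$. It defines the iteration

$$x^{k+1}=x^k-[A^T\mathcal D(w(r^k))A]^{-1}A^T\psi(r^k),\qquad r^k=r(x^k). \tag{1.2}$$

A constant step length $\lambda>0$ is included, since it amounts to replacing $w$ by $w/\lambda$. We call $w$ *safe* for $\rho$ if $x^k\to x^*$ for all $n$, $p$, $A$, $b$, and $x^0$. This is equivalent to asking that $\nabla\varphi(x^k)\to0$.

Gay [Gay79] treats robust, logistic, and Poisson regression together and compares three iterations of the form (1.2). He notes that one of them needs no step-length control on robust problems, and he advocates a trust region for general use. His framework suggests a question that does not appear to have been raised: could a sufficiently clever weight function always take the place of the trust region? If not, how fast may $\rho$ grow before every weight function fails?

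In §2 we give examples and recall what is known. In §3 we state restrictions that apply to all safe weight functions, and in §4 we show that the resulting orders of growth are attained. Appendices A and B contain the main proofs.

## 2. Examples

The three choices compared in [Gay79] are Newton's weight $w=\rho''$, Huber's constant weight, and the weight of Beaton and Tukey [BeaT74],

$$u(\tau)=\psi(\tau)/\tau,\qquad u(0)=\rho''(0). \tag{2.1}$$

The last gives iteratively reweighted least squares. Byrd and Pyne [ByrP79] showed that it yields $\nabla\varphi(x^k)\to0$ from any start for robust criteria, whose $u$ does not increase with $|\tau|$.

Convexity gives $\rho(\tau)\le\tau^2u(\tau)\le\rho(2\tau)$. Thus $\rho(\tau)/\tau^2$ is unbounded exactly when $u$ is, and we then call $\rho$ *superquadratic*. If $\rho$ is not superquadratic, then

$$w^*(s)=\sup_{t\ne s}\frac{2[\rho(t)-\rho(s)-\psi(s)(t-s)]}{(t-s)^2}$$

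is locally bounded. Any weight function $w\ge w^*$ is then safe, because (1.2) minimizes a quadratic upper bound for $\varphi$. This is the majorization argument of Böhning and Lindsay [BöhL88] and de Leeuw and Lange [LeeL09]. It covers Fair's criterion, for instance, and, after a shift, the logistic criterion for an observed proportion strictly between 0 and 1.

The Poisson criterion for a count $\nu\ge1$ is $e^\tau-\nu\tau$. Shifting the argument and adding a constant turns it into

$$\rho(\tau)=\nu(e^\tau-1-\tau), \tag{2.2}$$

with $b$ carrying the offsets. This criterion is superquadratic, as are the powers $|\tau|^q$ with $q>2$, and no quadratic upper bound is available.

Earlier work on rapidly growing criteria concerns particular weights. Osborne [Osb85] proved local convergence of (2.1) for powers $q<3$. Adil, Peng, and Sachdeva [AdiPS19] obtain global convergence for $q\ge2$ by padding the weights adaptively and using a line search. Heid and Wihler [HeiW21] show that damping makes monotonicity of $u$ unnecessary when the weights are bounded and the gradient is Lipschitz and strongly monotone. Balci, Diening, and Storn [BalDS22] avoid a line search for regularized powers by computing the weights from a separately updated dual variable. None of these results says whether some other $w$ would make (1.2) itself safe.

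## 3. Necessary Conditions

Let

$$\Gamma(\tau)=\sqrt{\log_2|\tau|}\;4^{\sqrt{\log_2|\tau|}}\qquad(|\tau|\ge2).$$

This function grows faster than every power of $\log|\tau|$ and more slowly than every positive power of $|\tau|$. The following theorem assumes neither symmetry of $\rho$ nor symmetry, monotonicity, or differentiability of $w$.

**Theorem 3.1:** Let $\rho$ be a superquadratic criterion function, and let $w$ be safe for $\rho$. Then

(a) $w-u$ is bounded on $\mathbb R$;

(b) $\frac12\rho''(\tau)\le w(\tau)\le\frac32\rho''(\tau)$ for every $\tau$;

(c) $\rho(\tau)=O(\tau^2\Gamma(\tau))$ as $|\tau|\to\infty$.

The proof is in Appendix A. The upper bound in (b) is in sharp contrast with §2, where all sufficiently large weights were safe. Superquadratic growth, however far out it begins, limits the weight even at $\tau=0$.

**Corollary 3.2:** Let $\rho$ be a superquadratic criterion function.

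(i) If $\rho$ is the Poisson criterion (2.2), or if $\rho''$ vanishes anywhere, then no weight function is safe.

(ii) If $\rho''$ is a safe weight function, then $\rho(\tau)=O(\tau^2\log|\tau|)$.

(iii) If $\lambda>0$ and $\lambda\ne1$, then neither $u/\lambda$ nor $\rho''/\lambda$ is a safe weight function.

Proof: Part (i) follows from (c) and (b). Since $\rho''=u+\tau u'$, the hypothesis of (ii) and part (a) make $\tau u'$ bounded, so $u=O(\log|\tau|)$.

For (iii), the choice $u/\lambda$ violates (a). If $\rho''/\lambda$ were safe, then (a) would give $\tau u'=(\lambda-1)u+O(1)$. Integrating on either half-line yields $u=C|\tau|^{\lambda-1}+O(1)$ for $|\tau|\ge1$. So either $u$ is bounded or (c) fails. ∎

## 4. Sufficient Conditions

We now show that some superquadratic criteria do have safe weights, and that these may include all sufficiently small bounded perturbations of $u$. Let $h$ be an even, positive, unbounded $C^1$ function, and put $H(\tau)=\int_0^\tau\xi h(\xi)\,d\xi$. We require

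$$0\le\tau h'(\tau)\le h(\tau)/5\quad\text{for all }\tau, \tag{4.1a}$$

$$h(t)\le\frac{4H(s)}{s^2}+\frac{h(0)}{25}\Big(\frac ts\Big)^2\quad\text{for }0<s\le t. \tag{4.1b}$$

The second condition has the same form as the necessary condition (A.9) behind Theorem 3.1(c).

**Theorem 4.1:** Let $h$ be as above, let $\mu>0$, and let $\rho(\tau)=\frac12\mu\tau^2+H(\tau)$, so that $u=\mu+h$. Then every weight function with $\sup|w-u|<\mu/2$ is safe for $\rho$.

The proof, in Appendix B, cannot rest on descent of $\varphi$. Take $p=1$ and $x^0=0$, with $L^2$ residuals equal to $x-1$ and one equal to $Lx$. Then $x^1>0$ is independent of the integer $L$, and

$$\varphi(x^1)/\varphi(x^0)\ge\rho(Lx^1)/[L^2\rho(-1)]\to\infty\qquad(L\to\infty).$$

As a first application, take $h(\tau)=5+\frac12\ln(1+\tau^2)$ and $\mu=3$. Condition (4.1a) is clear, and it implies $4H(s)/s^2\ge\frac{20}{11}h(s)$. Condition (4.1b) then follows from $h(t)\le h(s)+\ln(t/s)$ and $\ln\xi\le\frac54+\frac15\xi^2$. Moreover, $0\le\rho''-u<1<\mu/2$. Hence undamped Newton's method converges for all data and all starting points when

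$$\rho'(\tau)=\tau\big[8+\tfrac12\ln(1+\tau^2)\big]. \tag{4.2}$$

By Corollary 3.2(iii), every constant step length other than 1 destroys this property.

As a second application, put

$$m(\tau)=\big[\tfrac12\log_2(4+\tau^2)\big]^{1/2},\qquad g(\tau)=m(\tau)\,4^{m(\tau)}. \tag{4.3}$$

Lemma B.2 shows that $h=g+M$ satisfies (4.1) for large $M$. Since $g/\Gamma\to1$ and $\frac5{11}\tau^2h\le H\le\frac12\tau^2h$, the resulting $\rho$ has exact order $\tau^2\Gamma(\tau)$, and $u$ is safe for it.

Finally, a constant weight is safe for least squares and, by Theorem 3.1(a), for no superquadratic criterion. Together with §3, these observations give the following.

**Corollary 4.2:** In each row below, every criterion function for which the indicated choice is safe grows at most at the indicated order. Some real analytic criterion function for which the choice is safe has exactly that order.

| Weight function | Largest order of $\rho$ |
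|---|---|
| A constant (Huber) | $\tau^2$ |
| $\rho''$ (Newton) | $\tau^2\log\lvert\tau\rvert$ |
| $u$ (Beaton and Tukey) | $\tau^2\Gamma(\tau)$ |
| Any weight function | $\tau^2\Gamma(\tau)$ |

These are worst-case statements about a weight function fixed before the data are seen. The failures found in Appendix A may require large $n$ and $p$, depending on $w$, and we do not claim that they persist when $x^0$ is perturbed. The results do not cover weights that depend on $n$, on $A$, or on earlier iterates.

## Appendix A: Bounding $w-u$

In this appendix $w$ is safe for $\rho$, and $v=w-u$. A *history* is a two-sided real sequence $t=(t_k)$, to be thought of as the successive values of one residual. Its *scores* are

$$y_k=\psi(t_k)+w(t_k)(t_{k+1}-t_k)=w(t_k)t_{k+1}-v(t_k)t_k. \tag{A.1}$$

If $y^k\in\mathbb R^n$ collects the $k$th scores of the $n$ residuals, then (1.2) says exactly that $A^Ty^k=0$. We also put

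$$z_\tau(s)=s-[\psi(s)-\psi(\tau)]/w(s),$$

so that $y_k=\psi(\tau)$ if and only if $t_{k+1}=z_\tau(t_k)$. Note that $z_0(s)=v(s)s/w(s)$.

We shall turn the absence of cycles into an inequality valid for all histories, and then test that inequality on suitable ones. The use of convexity and cyclic symmetry to find cycles is akin to the treatment of the heavy-ball method by Goujaud, Taylor, and Dieuleveut [GouTD23]. The coefficients $c_j$ below play the role of the multipliers of Zames and Falb [ZamF68]. The second assertion of our first lemma is a version of Coppel's theorem [Cop55].

**Lemma A.1** For $s<t$,

$$\psi(t)-\psi(s)<[w(s)+w(t)](t-s). \tag{A.2}$$

Moreover, for each $\tau$, every orbit of $z_\tau$ converges to $\tau$.

Proof: If equality held in (A.2), then $A=(t-s,\ s-t)^T$ and $b=-(s,t)^T$ would give the cycle $0,1,0,\dots$. By continuity, either (A.2) always holds or its strict reverse always holds. In the latter case, let $t\ne0$ and $s=z_0(t)$. Since $|\psi(t)|=w(t)|t-s|$, we get $|\psi(s)|>w(s)|t-s|$, that is, $|z_0(s)-s|>|s-t|$. The steps would then lengthen forever on the problem $A=1$, $b=0$. This proves (A.2).

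Let $f=z_\tau$. Then $f(s)>s$ for $s<\tau$ and $f(t)<t$ for $t>\tau$. For such $s$ and $t$,

$$\psi(t)-\psi(s)=w(t)[t-f(t)]+w(s)[f(s)-s],$$

so (A.2) shows that

$$f(t)\le s\ \text{ and }\ f(s)\ge t\ \text{ cannot both hold.} \tag{A.3}$$

Consider an orbit starting at $t_0>\tau$; the other case is symmetric. Let $s_0$ be the minimum of $f$ on $[\tau,t_0]$. By (A.3), $f(s)<t_0$ for $s_0\le s<\tau$. Thus $f$ maps $[s_0,t_0]$ into itself, and the limit set $\Omega$ of the orbit is compact, with $f(\Omega)=\Omega$.

If $\max\Omega>\tau$, then $\max\Omega=f(s)$ for some $s\in\Omega$ with $s<\tau$. Then $\min\Omega<\tau$, so $\min\Omega=f(t)$ for some $t\in\Omega$ with $t>\tau$. This contradicts (A.3). The case $\min\Omega<\tau$ is symmetric, so $\Omega=\{\tau\}$. ∎

Taking one of the points in (A.2) to be 0 gives $v\ge-w(0)$.

**Lemma A.2** For each $K\ge2$ there is a nonzero $c\in\mathbb R^K$ with $\sum_jc_j=0$ such that every history of period $K$ satisfies

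$$\sum_ky_k\sum_jc_jt_{k+j}\ge0\qquad(\text{indices mod }K). \tag{A.4}$$

Proof: Let $E\subset\mathbb R^K$ consist of the vectors with sum zero. Let $X(t)$ be the orthogonal projection onto $E$ of the vector with components $\sum_ky_kt_{k+j}$. Then $X$ is continuous and $X(0)=0$.

If the lemma fails, the convex cone generated by the values of $X$ lies in no half-space, and hence equals $E$. By representing a basis of $E$ and its negatives in this cone, we obtain histories $t^1,\dots,t^N$ and continuous functions $\theta_i:E\to[0,\infty)$ with $\sum_i\theta_i(e)X(t^i)=e$. The map

$$e\mapsto\sum_i\Big[\lfloor\theta_i(e)\rfloor X(t^i)+X\big((\theta_i(e)-\lfloor\theta_i(e)\rfloor)\,t^i\big)\Big]$$

is continuous and differs from the identity by a bounded amount. By Brouwer's theorem it is onto. In particular it takes the value $-X(t^0)$, where $t^0=(1,0,\dots,0)$. So there is a finite list of histories, containing $t^0$ and possibly with repetitions, whose $X$ values sum to zero.

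Form a matrix whose rows are the $K$ cyclic shifts of each history in the list. Let $r^0,\dots,r^{K-1}$ be its columns, and let $y^0,\dots,y^{K-1}$ be the corresponding score vectors. By construction, $(y^k)^Tr^l$ does not depend on $l$. Put

$$A=[r^1-r^0,\dots,r^{K-1}-r^0],\qquad b=-r^0.$$

The shifts of $t^0$ give $A$ rank $K-1$, and $A^Ty^k=0$ for all $k$. Thus (1.2) cycles through $0$ and the coordinate vectors of $\mathbb R^{K-1}$, contrary to safety. ∎

The next three lemmas assume that $v$ is unbounded. A *spike* of height $\sigma$ at $k$ means $t_{k-1}=t_{k+1}=0$ and $t_k=\sigma$. It has $y_{k-1}=w(0)\sigma$ and $y_k=-v(\sigma)\sigma$.

**Lemma A.3** If $v$ is unbounded, there is a nonzero sequence $(c_j)_{j\in\mathbb Z}$, with $|c_j|\le1$, that has the following property. For every $\tau$, and every history equal to $\tau$ at all but finitely many indices,

$$F:=\sum_k[y_k-\psi(\tau)]\,\ell_k\ge0,\qquad\text{where }\ \ell_k:=\sum_jc_j(t_{k+j}-\tau). \tag{A.5}$$

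Proof: Normalize the vectors $c^K$ of Lemma A.2 to have max-norm 1, extend them periodically, and take a pointwise limit $c$ along a subsequence. Since $c^K$ has sum zero, subtracting constants from $t$ and $y$ does not change (A.4). Letting $K\to\infty$ gives (A.5).

Suppose $c=0$. Choose $j=j(K)$ with $|c^K_j|=1$. Then the distance from $j$ to $0$ modulo $K$ tends to infinity. Along a further subsequence, let $\alpha$, $\beta$, $\beta'$ be the limits of $w(0)(c^K_{1+j}+c^K_{1-j})$, $c^K_j$, $c^K_{-j}$. Apply (A.4) to spikes of heights $s$ at $0$ and $\sigma$ at $j$. Since $c_0^K,c_1^K\to0$, we obtain

$$s\sigma\,[\alpha-\beta v(s)-\beta'v(\sigma)]\ge0\quad\text{for all }s,\sigma.$$

Letting $\sigma\to0$ from both sides gives $\beta v(s)=\alpha-\beta'v(0)$ for $s\ne0$. As $|\beta|=1$, this makes $v$ constant, a contradiction. ∎

**Lemma A.4** The sequence of Lemma A.3 has $c_j=0$ for $j\ge2$.

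Proof: Take $\tau=0$. If a finitely supported history vanishes at $k-1$, $k$, and $k+1$, we may insert a spike of height $\sigma$ at $k$. Then (A.5) gives

$$0\le F+\sigma[w(0)\ell_{k-1}-v(\sigma)\ell_k]+|\sigma|\sum_i|y_i|+[w(0)+|v(\sigma)|]\sigma^2, \tag{A.6}$$

where $F$, $\ell$, and $y$ belong to the original history.

Since $v\ge-w(0)$, there is a sequence of values $\sigma$ along which $N:=v(\sigma)\to\infty$. We may assume $\sigma\to+\infty$, because reflecting $\rho$ and $w$ preserves (A.5) with the same $c$. Put

$$R=\sigma N^{1/2},\qquad\sigma'=-\sigma N^{1/3}.$$

Define the *slide* from $t_0\in(0,R]$ as follows. Set $t_k=0$ for $k<0$. Set $t_{k+1}=z_0(t_k)$ as long as $t_k>1$ and $z_0(t_k)>0$. At the first index $m$ where this condition fails, set all later entries to zero. Such an $m$ exists by Lemma A.1.

The only scores of a slide that can be nonzero are $y_{-1}=w(0)t_0$ and $y_m=-v(t_m)t_m$. Both are $O(R)$, since either $t_m\le1$ or $-w(0)\le v(t_m)\le0$. A slide has total variation at most $2R$, so $|\ell_{k+1}-\ell_k|\le2R$.

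Call $k$ *exterior* if $k\le-2$ or $k\ge m+2$, and let $L<\infty$ be the supremum of $|\ell_k|$ over exterior $k$. Then $F=O(R(L+R))$. Here and below, constants are uniform over slides. Since $N\sigma^2=R^2$ and $N\sigma=RN^{1/2}$, inequality (A.6) gives

$$\ell_k\le O(N^{-1/2})(L+R)\quad\text{for exterior }k.$$

For a lower bound, we pass to a subsequence on which one of two cases always holds.

*Case 1: $v(\sigma')\ge N^{1/3}$.* Here $v(\sigma')|\sigma'|\ge RN^{1/6}$ and $|\sigma'|=RN^{-1/6}$. Using $\sigma'$ in place of $\sigma$ in (A.6) gives $-\ell_k\le O(N^{-1/6})(L+R)$ for exterior $k$.

*Case 2: $|v(\sigma')|\le N^{1/3}$.* Apply (A.6) with $|k|\ge2$, taking as the original history a single spike of height $\sigma'$ at $0$. The result is

$$0\le N^{4/3}\sigma^2c_{-k}+O(N\sigma^2).$$

Thus $c_j\ge0$ for $|j|\ge2$, and every slide has $\ell_k\ge0$ at exterior $k$.

In either case $L=o(L+R)$, so $L=o(R)$ uniformly over slides. Now replace the first entry of the slide from $R$ by zero. What remains is a shifted slide or the zero history, and $\ell_{-j}$ changes by $-c_jR$. For $j\ge2$, the index $-j$ is exterior both before and after the change. Hence $c_jR=o(R)$, and $c_j=0$. ∎

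Thus $\ell_k$ involves no entry later than $t_{k+1}$. This lets us truncate the sum in (A.5).

**Lemma A.5** With $c$ as above, suppose $t_k=\tau$ for all $k<0$. Then, for every $m$,

$$S:=\sum_{k\le m}[y_k-\psi(\tau)]\,\ell_k\ge0.$$

Proof: The entries after $t_{m+1}$ do not affect $S$, so let them follow the orbit of $z_\tau$. Then $t_k\to\tau$, and $y_k=\psi(\tau)$ for $k>m$. Write $\Lambda_k$ for the value of $\ell_k$ on this history. Clearly $|\Lambda_k|=O(k)$.

Fix $M\ge1$ and $\theta\in\{0,1,-1\}$. For large $q$, modify the history by putting $t_{q+1}=\tau+\theta$, following $z_\tau$ up to index $q+M$, and putting all later entries equal to $\tau$. As $q\to\infty$, (A.5) reads

$$0\le S+[w(\tau)\theta+o(1)][\Lambda_q+O(1)]+\eta\,[\Lambda_{q+M}+O(1)].$$

Here $\eta$ depends only on $M$ and $\theta$. It vanishes if $\theta=0$, and it tends to zero as $M\to\infty$ by Lemma A.1.

If $\Lambda_q$ has a bounded subsequence, then $\theta=0$ gives $S\ge0$. Otherwise $|\Lambda_q|\to\infty$. In that case choose $M$ so that $|\eta|\le w(\tau)/3$ for both signs of $\theta$, and take $\theta=-\operatorname{sign}\Lambda_q$. We obtain $|\Lambda_{q+M}|\ge2|\Lambda_q|$ for all large $q$, contradicting $|\Lambda_q|=O(q)$. ∎

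**Lemma A.6** If $\rho$ is superquadratic, then $v$ is bounded.

Proof: Suppose not, and let $j\le1$ be the largest index with $c_j\ne0$. Lemma A.5, with $\tau=0$, $t_0=1$, and $m=-j$, gives $y_{-j}c_j\ge0$. If $j\le0$, we can give $y_{-j}$ either sign by choosing $t_{1-j}$. So $j=1$, and $c_1>0$ because $y_{-1}=w(0)$. Rescale so that $c_1=1$.

Let $R$ run through values, of either sign, with $u(R)\to\infty$. Lemma A.5, with $\tau=R$, $t_0=0$, $t_1=MR$, and $m=0$, gives

$$w(R)\ge[u(R)-w(0)M]\,(M-1-c_0).$$

Since $M$ is arbitrary, $w(R)/u(R)\to\infty$.

Next take $\tau=0$, $t_0=\dots=t_m=R$, and $t_{m+1}=(1+\theta)R$, with $m\ge0$ and $\theta\in\mathbb R$ fixed. Dividing the inequality of Lemma A.5 by $w(R)R^2$ and passing to the limit gives

$$\theta\,(\theta+c_1+c_0+\dots+c_{-m})\ge0.$$

This holds for all $\theta$, so $c_1+c_0+\dots+c_{-m}=0$ for each $m\ge0$. Hence $\ell_k=t_{k+1}-t_k$.

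Finally, apply (A.5) to a history that jumps from $0$ to $s$ and returns to $0$ in $M$ equal steps. As $M\to\infty$, we have $F\to w(0)s^2-\rho(s)$. Thus $\rho(s)\le w(0)s^2$ for all $s$, a contradiction. ∎

We return now to finite periods.

**Lemma A.7** If $\rho$ is superquadratic, then every history of period $K\ge5$ satisfies

$$\sum_ky_k(t_{k+1}-t_{k+2})\ge0. \tag{A.7}$$

Proof: Let $c$ be as in Lemma A.2, and let $V=\sup|v|$, which is finite by Lemma A.6. Since $w$ is unbounded, we may let $R$ run through values with

$$w(R)=\max_{|s|\le|R|}w(s)\to\infty.$$

Along a subsequence, $w(\xi R)/w(R)$ has a limit $\omega(\xi)\in[0,1]$ for every rational $\xi\in[-1,1]$. Clearly $\omega(0)=0$ and $\omega(1)=1$. For $0<\xi<1$, inequality (A.2) at the points $\xi R$ and $R$ gives $\xi w(R)\le w(\xi R)+2V$, so $\omega(\xi)\ge\xi$.

Put $t_k=R\xi_k$ in (A.4), with rational $\xi_k\in[-1,1]$, and divide by $w(R)R^2$. By (A.1), the limit is

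$$\sum_k\omega(\xi_k)\,\xi_{k+1}\sum_jc_j\xi_{k+j}\ge0. \tag{A.8}$$

First let the nonzero entries be $\xi_0=1$, $\xi_k=\alpha>0$, and $\xi_{k+1}=\beta$, where $2\le k\le K-3$. Then $\beta(c_{-k}+c_0\alpha+c_1\beta)\ge0$. Small $\beta$ of both signs give $c_{-k}+c_0\alpha=0$ for every such $\alpha$. So only $c_{-1}$, $c_1$, and $c_2$ can be nonzero.

Next let $\xi=(1,\alpha,\beta,0,\dots,0)$. Then (A.8) becomes

$$\beta\,[c_2\alpha+c_{-1}\omega(\alpha)]+c_1[\alpha^2+\omega(\alpha)\beta^2]\ge0.$$

Suppose $c_{-1}\ne0$. Take $\alpha=\beta^2$ if $c_2c_{-1}\ge0$, and $\alpha=-\beta^2$ otherwise. The first bracket then has modulus at least $\kappa(|\alpha|+\omega(\alpha))$, with $\kappa>0$ independent of $\beta$; in the first case this uses $\omega(\alpha)\ge\alpha$. The second bracket equals $\beta^2(|\alpha|+\omega(\alpha))$. A small $\beta$ of the appropriate sign gives a contradiction.

Thus $c_{-1}=0$ and $c_2=-c_1\ne0$. Taking $\beta=0$ and $\alpha=1$ shows that $c_1>0$. ∎

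**Proof of Theorem 3.1:** Part (a) is Lemma A.6.

The lower bound in (b) follows from (A.2) on letting the two points coalesce. For the upper bound, put $t_k=\tau+\varepsilon\cos k\theta$ in (A.7), with $\theta=2\pi/K$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives

$$(1-\cos\theta)\big[(1+2\cos\theta)\rho''(\tau)-2w(\tau)\cos\theta\big]\ge0.$$

Now cancel the first factor and let $K\to\infty$.

For (c), it suffices by reflection to consider positive arguments. Let $0<s\le t$, and apply (A.7) to the periodic history

$$0,\ \ t,\ \ \tfrac12s,\ \ s,\ \ \tfrac{M-1}Ms,\ \dots,\ \tfrac1Ms,\ \ 0.$$

As $M\to\infty$, we obtain

$$0\le w(0)\,t\,(t-\tfrac12s)-\tfrac14w(t)s^2+\tfrac12v(t)ts+\rho(s).$$

With $C=4w(0)+3V$, it follows that

$$u(t)\le\frac{4\rho(s)}{s^2}+C\Big(\frac ts\Big)^2. \tag{A.9}$$

Let $U(t)$ be the maximum of $u$ on $[0,t]$. Since $\rho(s)\le\frac12U(s)s^2$, we have $U(t)\le2U(s)+C(t/s)^2$. For $s_j=2^{j(j-1)/4}$ this says

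$$U(s_{j+1})\le2U(s_j)+C2^j,$$

whence $U(s_j)=O(j2^j)$. If $s_{j-1}<t\le s_j$, then $j\le2+2\sqrt{\log_2t}$. Therefore $U(t)=O(\Gamma(t))$, which proves (c). ∎

## Appendix B: A Quantity That Increases Along the Iterates

Lemma A.7 indicates how Theorem 4.1 should be proved: we must bound $y_k(t_{k+1}-t_{k+2})$ below by a telescoping expression. In the language of Willems [Wil72], we seek a storage function. For $h$ satisfying (4.1), put

$$P(s,t)=H(t)-\frac{[h(s)-h(t)]^2t^2}{2h(t)},\qquad Q(s,t)=H(s)+\tfrac12h(s)(t^2-s^2).$$

Let $J=P$ where $|s|\ge|t|$, and $J=Q$ where $|s|\le|t|$. Then $J$ is continuous and even in each argument.

**Lemma B.1** For all real $s$, $t$, $t'$,

$$h(s)\,t\,(t-t')\ge J(s,t)-J(t,t'). \tag{B.1}$$

Proof: For $s\ge t>0$, condition (4.1a) gives $h(s)/h(t)\le s/t$, so

$$\frac{\partial(P-Q)}{\partial s}=h'(s)\Big[\tfrac12(s^2-t^2)-\Big(\frac{h(s)}{h(t)}-1\Big)t^2\Big]\ge\tfrac12h'(s)(s-t)^2\ge0.$$

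Since $P=Q$ at $s=t$, we have $J\ge Q$ everywhere. Completing a square gives

$$h(s)t(t-t')+Q(t,t')=P(s,t)+\frac{[h(t)t'-h(s)t]^2}{2h(t)}.$$

Thus (B.1) holds whenever $P(s,t)\ge J(s,t)$, and in particular when $|s|\ge|t|$.

Now let $|s|<|t|$. The hypotheses and conclusion are unaffected by rescaling $h$ and its argument, so we may assume $t=1$, $h(1)=1$, and $0\le s<1$. Put $\gamma=h(s)$. By (4.1a), $h(\xi)\ge\xi^{1/5}$ on $[0,1]$. Hence $s\le\gamma^5$ and $H(1)\ge5/11$.

Suppose first that $\gamma\ge1/9$. We have

$$H(1)-Q(s,1)=\int_s^1[h(\xi)-\gamma]\xi\,d\xi\ge\int_{\gamma^5}^1(\xi^{1/5}-\gamma)\xi\,d\xi=\frac12\Big[1-\gamma-\frac{1-\gamma^{11}}{11}\Big].$$

For $1/9\le\gamma\le1$,

$$1-\gamma^{11}\le(1-\gamma)(1+\gamma+9\gamma^2)\le11\gamma(1-\gamma).$$

So $H(1)-Q(s,1)\ge\frac12(1-\gamma)^2$. This says $P(s,1)\ge J(s,1)$, as required.

Suppose next that $\gamma<1/9$. Since $H(s)\le\frac12\gamma s^2$, we have $J(s,1)\le\gamma/2$, and it suffices to prove

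$$\gamma(\tfrac12-t')+J(1,t')\ge0. \tag{B.2}$$

By evenness and continuity we may take $t'>0$. For $t'\ge1/3$, use $J(1,t')\ge Q(1,t')\ge\frac12t'^2-\frac1{22}$. The resulting lower bound for the left side of (B.2) is positive at $t'=1/3$ and increases thereafter.

For $t'<1/3$, it is enough to show that $-P(1,t')\le h(0)/6$, because $\gamma\ge h(0)$. Put $\theta=h(t')$ and $\bar\theta=2H(t')/t'^2$, so that $0<\bar\theta\le\theta\le1$. Then

$$-P(1,t')=\frac{t'^2}{2\theta}\big[(1-\theta)^2-\theta\bar\theta\big]\le\frac{t'^2(1-2\bar\theta)}{2\theta}.$$

Condition (4.1b), at the points $t'$ and $1$, bounds the last numerator by $h(0)/25$. This settles the case $\theta\ge1/4$.

If $\theta<1/4$, choose $\xi\in(t',1)$ with $h(\xi)=1/4$. Condition (4.1b), at the points $\xi$ and $1$, gives $\xi^2\le2h(0)/25$. Since $\tau^2/h(\tau)$ increases for $\tau>0$,

$$-P(1,t')\le\frac{t'^2}{2\theta}\le2\xi^2\le\frac{4h(0)}{25}<\frac{h(0)}6.\qquad∎$$

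**Lemma B.2** For $g$ given by (4.3), the function $h=g+M$ satisfies (4.1) when $M$ is sufficiently large.

Proof: We have $\tau g'\ge0$, and $\tau g'/g\to0$ as $|\tau|\to\infty$. So (4.1a) holds for large $M$. Let $G(s)=\int_0^s\xi g(\xi)\,d\xi$. Condition (4.1b) will follow for $M\ge25C$ if we show

$$g(t)-4G(s)/s^2\le C(t/s)^2\quad(0<s\le t),\qquad C=6\cdot4^6. \tag{B.3}$$

We use only that $m(\cdot)\ge1$ increases on $[0,\infty)$ and satisfies $m(t)^2-m(s)^2\le\log_2(t/s)$.

Write $m=m(s)$. For $0<\xi\le1$ we have $m-m(\xi s)\le\log_2(1/\xi)/m$. The derivative of $a4^a$ is at most $3m4^m$ for $1\le a\le m$, so $g(s)-g(\xi s)\le3\cdot4^m\log_2(1/\xi)$. Hence

$$4G(s)/s^2=4\int_0^1\xi g(\xi s)\,d\xi\ge(2m-5)4^m.$$

Write $m(t)=m+\frac12+\delta$, with $\delta\ge-\frac12$. After division by $4^m$, the left side of (B.3) is at most

$$B=2m(4^\delta-1)+(1+2\delta)4^\delta+5,$$

and the right side is at least $C\,4^{2m\delta+(\delta+1/2)^2}$.

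If $\delta\le0$, then $4^\delta-1\le\delta$, so $B\le2m\delta+6$. Either $B\le0$, or else $2m\delta>-6$ and $B\le6\le C\,4^{2m\delta}$. If $\delta\ge0$, then $4^\delta-1\le\delta4^\delta\ln4$, so

$$B\le6(1+2m\delta\ln4)4^\delta\le6\cdot4^{2m\delta+\delta}.$$

Since $(\delta+\frac12)^2\ge\delta$, this proves (B.3). ∎

**Proof of Theorem 4.1:** Let $v=w-u$ and $V=\sup|v|<\mu/2$. With $W=\mathcal D(w(r^k))$, iteration (1.2) reads

$$x^{k+1}=(A^TWA)^{-1}A^TW\,[b+z_0(r^k)].$$

Stewart [Ste89] and Todd [Tod90] showed that, for fixed $A$ of full column rank, $\|(A^TWA)^{-1}A^TW\|$ is bounded over all positive diagonal $W$. Moreover, $z_0(\tau)=v(\tau)\tau/w(\tau)=o(|\tau|)$ as $|\tau|\to\infty$. Hence $\|x^{k+1}\|\le\frac12\|x^k\|+C$ for some $C$, and the iterates are bounded.

Let $s$, $t$, $t'$ be the values of one residual at steps $k$, $k+1$, $k+2$. Its $k$th score is

$$y=\mu t+h(s)t+v(s)(t-s).$$

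Define $\Psi(s,t)=J(s,t)+\frac12\mu t^2-\frac12V(t-s)^2$. We combine Lemma B.1 with

$$t(t-t')=\tfrac12(t^2-t'^2)+\tfrac12(t-t')^2,\qquad|(t-s)(t-t')|\le\tfrac12(t-s)^2+\tfrac12(t-t')^2$$

to obtain

$$y\,(t-t')\ge\Psi(s,t)-\Psi(t,t')+(\tfrac12\mu-V)(t-t')^2.$$

Now sum over the $n$ residuals. The left side sums to $(y^k)^TA(x^{k+1}-x^{k+2})=0$. So $\Psi_k=\sum_i\Psi(r_i^k,r_i^{k+1})$ satisfies

$$\Psi_{k+1}-\Psi_k\ge(\tfrac12\mu-V)\,\|r^{k+2}-r^{k+1}\|_2^2.$$

The $\Psi_k$ are bounded because the iterates are, so $r^{k+1}-r^k\to0$. Therefore

$$\nabla\varphi(x^k)=-A^T\mathcal D(w(r^k))(r^{k+1}-r^k)\to0,$$

and $x^k\to x^*$. ∎
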